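# Stepwise estimation of pair-copula constructions in high dimensions and at high levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stepwise semiparametric (SSP) estimator of a pair-copula construction is known to be asymptotically normal when the dimension $d$ is fixed or grows slowly with the sample size $n$. We prove a uniform linear expansion and a joint normal approximation under conditions on the individual pair-copulae, which we verify for five standard families. For Student's $t$, Clayton, Gumbel and Frank pair-copulae, $d$ may be as large as $\exp(n^c)$ and the number of estimated levels as large as $c\log n$. The order $\log n$ cannot be improved by any rank-based estimator. If the dependence is summable over the levels and $d$ grows polynomially, $n^{1/2-\varepsilon}$ levels are allowed. For well-conditioned Gaussian copulae, with standardised normal scores, we reach level $n-n^{2/3}\log^3n$ and find the exact variance inflation.

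## 1. Introduction

Pair-copula constructions (PCCs), due to Joe [13] and Bedford and Cooke [3], describe multivariate dependence through a hierarchy of bivariate copulae. They are usually fitted one level at a time from the ranks, as proposed by Aas *et al.* [1]. Hobæk Haff [12] proved that this stepwise semiparametric (SSP) estimator is asymptotically normal in fixed dimension, and efficient for the Gaussian copula.

The method is, however, mainly of interest for large models, where each level inherits the errors of all those below it. Gauss and Nagler [10] allow the dimension to grow. With unknown margins, their limit theorem requires $d=o(n^{1/3})$ even for a truncated construction, and $d=o(n^{1/4})$ for a full one. It also rests on assumptions about the composite estimating equations that are hard to check.

We show that the dimension is a minor restriction, and that what matters is the number of levels. Section 2 defines the estimator and reviews earlier results. Section 3 contains a normal approximation for general PCCs, a sharper result for the Gaussian copula and a lower bound. In Section 4, the conditions are verified for standard families. Section 5 discusses what remains open, and the longer proofs are in the Appendix.

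We observe $n\ge3$ independent $d$-variate vectors with continuous, unknown margins. Their copula is a simplified PCC on an arbitrary regular vine, and $U$ denotes a vector with this distribution. An edge $e=(a,b|v)$ has level $|v|+1$ and carries a pair-copula with positive density $c_e$ and true parameter $\theta_e$. We estimate the vector $\theta$ of all parameters at levels $1,\dots,L$, where $L\le d-1$. Higher levels play no part and need not be truncated. The model may change with $n$, and
$$t=\log(nd).$$

We work on the logistic scale. Let $\Lambda(x)=1/(1+e^{-x})$. For an *argument* $\nu=(a|v)$, of *depth* $|v|$, put
$$X_\nu=\Lambda^{-1}\{F_{a|v}(U_a|U_v)\}.$$
Each $X_\nu$ is standard logistic, and the vine has at most $d^2$ arguments. The edge $e=(a,b|v)$ has inputs $\nu_1=(a|v)$ and $\nu_2=(b|v)$, and we write $X_e=(X_{\nu_1},X_{\nu_2})$. Its outputs are
$$(X_{a|v\cup b},X_{b|v\cup a})=H_e(X_e;\theta_e),$$
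where $H_e$ consists of the two conditional distribution functions ($h$-functions) of the pair-copula, with inputs and outputs on the logistic scale.

By the simplifying assumption, $X_e$ is independent of $U_v$. Consequently,
$$\text{the law of }X_e\text{ given }(U_a,U_v)\text{ depends only on }X_{\nu_1},\tag{1}$$
and likewise for $b$ and $\nu_2$. Table 1 lists further notation.

**Table 1.** Notation for an edge $e$, with $\vartheta$ a generic parameter value

| Symbol | Definition |
|---|---|
| $\ell_e(x;\vartheta)$ | $\log c_e(\Lambda(x_1),\Lambda(x_2);\vartheta)$ |
| $s_e(x;\vartheta)$ | $\partial_\vartheta\ell_e(x;\vartheta)$ |
| $I_e$ | $\operatorname{Var}s_e(X_e;\theta_e)$ |
| $G_e(x)$ | $H_e(x;\theta_e)-x$ |

Sample means are denoted by $P_n$, and $\|w\|_n^2=P_nw^2$. Functions written without arguments are evaluated at the true values.

## 2. The SSP estimator

### 2.1. Fixed dimension

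Let $\hat U_{ak}$ be the rank of observation $k$ in variable $a$, divided by $n+1$, and let $\hat X_{a,k}=\Lambda^{-1}(\hat U_{ak})$. Level by level, one takes a global maximiser
$$\hat\theta_e\in\operatorname*{arg\,max}_\vartheta P_n\ell_e(\hat X_e;\vartheta)$$
and passes $H_e(\hat X_e;\hat\theta_e)$ to the next level. Ties between maximisers are broken by a fixed measurable rule.

The *standardised* version starts instead from
$$\Phi\{\Phi^{-1}(\hat U_{ak})/\sigma_n\},\qquad\sigma_n^2=\frac1n\sum_{k=1}^n\Phi^{-1}\Big(\frac k{n+1}\Big)^2=1+O\Big(\frac{\log n}n\Big).\tag{2}$$
This is the normalisation used in the normal scores correlation coefficient.

Let $\psi_e$ be the score $s_e$, regarded through the recursion as a function of $X_1,\dots,X_d$ and all the parameters. Write $\partial_a$ for differentiation in $X_a$ and $\partial_f$ for differentiation in the parameter of edge $f$. Define
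$$\omega(u,u')=\frac{1\{u'\le u\}-u}{u(1-u)},\qquad T_a[g](u')=E\{g(U)\,\omega(U_a,u')\},$$
and
$$W_e=\sum_aT_a[\partial_a\psi_e](U_a),\qquad J_{ef}=-E\,\partial_f\psi_e .$$
Stacking the edges gives
$$\varphi=J^{-1}(\psi+W),\qquad V=\operatorname{Var}\varphi .$$

Using a theorem of Tsukahara [17], Hobæk Haff [12, Theorem 1] obtained $\sqrt n(\hat\theta-\theta)\to\mathcal N(0,V)$ for fixed $d$, under growth conditions on $\psi$. Her Theorem 2 states that the limit is efficient for the Gaussian copula. For efficiency in that model, see also Klaassen and Wellner [14] and Segers *et al.* [16].

We use the full matrix $\operatorname{Var}\psi$, since the block diagonal form given in [12] can fail. In a four-dimensional Gaussian D-vine whose only nonzero parameter is $\rho_{14|23}$, the scores of the edges $34$ and $13|2$ are $Z_3Z_4$ and $Z_1Z_3$, where $Z_a=\Phi^{-1}(U_a)$. Their covariance is $\rho_{14|23}$.

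### 2.2. Growing dimension

The closest earlier result is Theorem 4 of Gauss and Nagler [10], on fixed-dimensional projections of the estimator. With $p$ parameters, it requires $d^{2+4b}p\log^2d=o(n)$ for some $b>0$, together with thirteen assumptions on the estimating equations. For known margins, they verify their assumptions for Farlie–Gumbel–Morgenstern vines with summable, polynomially decaying parameters when $d^6\log^2d=o(n)$. Their numerical work suggests that decaying dependence suffices more generally.

Bücher and Pakzad [4] linearise empirical copulae in high dimension, uniformly over margins of fixed size. For Gaussian copulae, the preprint [18] shows that the normal scores correlation matrix differs from the latent sample correlation matrix by $O\{(\log d+\log\log n)/n\}$ in each entry. Summed over a block of $j$ variables, this bound is negligible only for $j$ below $\sqrt n$.

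## 3. Asymptotics with many levels

### 3.1. General PCCs

Both our conditions concern one pair-copula at a time.

**Condition 1.** The pair-copulae share no parameters and come from a fixed finite list of families. Each family has a compact convex parameter set $\Theta$, over which the maximisation is done. The true values lie in a compact subset $\Theta_0$ of its interior. The family is identifiable, with nonsingular Fisher information on $\Theta_0$. The functions $\ell$ and $H$ are three times continuously differentiable in $(x,\vartheta)$, and all derivatives of order $0$ to $3$ are bounded by $K(1+|x|)^K$.

**Condition 2.** There are $\gamma\in[0,1)$ and $1\ge\pi_1\ge\dots\ge\pi_L\ge0$ such that, for each edge $e$ at level $j$,
$$|G_e(x)|\le K\pi_j(1+|x|),\qquad|\partial_xG_e(x)|\le K\pi_j(1+|x|)^\gamma,$$
$$|\partial_x^2G_e(x)|+|\partial_x\ell_e(x;\theta_e)|\le K\pi_j(1+|x|)^K .$$

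Both $G_e$ and $\ell_e$ vanish for the independence copula, so $\pi_j$ measures the dependence at level $j$. The choice $\pi_j\equiv1$ is allowed. Put
$$\Gamma=\prod_{j=1}^L(1+\pi_jt^\gamma).$$

**Theorem 1.** *Assume Conditions 1 and 2. There is a constant $C_0$, depending only on $K$, the families and their parameter sets, with the following property. Let $A_0=C_0(\Gamma t)^{C_0}$, and suppose that $A_0L\le\sqrt n$. Then, for either version of the SSP estimator, with probability at least $1-C_0/n$,*
$$|\hat\theta-\theta|_\infty\le\frac{A_0}{\sqrt n},\qquad|\hat\theta-\theta-P_n\varphi|_\infty\le\frac{A_0L}n .\tag{3}$$
*Moreover, $V_{ee}\succeq I_e^{-1}$ for every edge, and*
$$\sup_Q\big|P\{\sqrt n(\hat\theta-\theta)\in Q\}-\mathcal N(0,V)(Q)\big|\le A_0\Big(\frac L{\sqrt n}+n^{-1/6}\Big),\tag{4}$$
*where $Q$ ranges over all rectangles in the space of the whole vector $\theta$.*

The proof is in Appendices A.1 and A.2. It uses (1) twice: to show that earlier errors affect an estimate at level $j$ mainly through a factor $\pi_j$, and to show that errors from different levels enter the pseudo-observations in nearly orthogonal directions.

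**Corollary 1.** *Under Conditions 1 and 2, with $K$, $\gamma$ and the families fixed, there is $c_0>0$ such that the left side of (4) tends to zero in each of the following cases:*

*(a) $\gamma=0$, $L\le c_0\log n$ and $\log d\le n^{c_0}$;*

*(b) $L\log\log(nd)\le c_0\log n$;*

*(c) $\log d=O(\log n)$, $\sum_j\pi_j=o\{(\log n)^{1-\gamma}\}$ and $L\le n^{1/2-\varepsilon}$ for some fixed $\varepsilon>0$.*

*Proof.* We have $\Gamma\le2^L$ in (a) and $\Gamma\le(2t)^L$ in (b). Hence $A_0=O(n^{1/7})$ for small $c_0$. In (c), $\log\Gamma\le t^\gamma\sum_j\pi_j=o(\log n)$, so $A_0=n^{o(1)}$. ∎

Case (c) includes full vines with $d=n^{1/2-\varepsilon}$, which have of the order of $n^{1-2\varepsilon}$ parameters.

### 3.2. The Gaussian copula

Suppose that $Z=(\Phi^{-1}(U_a))_{a\le d}$ is normal with nonsingular correlation matrix $R$. The parameter of $e=(a,b|v)$ is then the partial correlation $\rho_e$, and we maximise over $(-1,1)$. Let $\tilde\rho_e$ be the sample partial correlation of the unobserved normal data. This is the maximum likelihood estimator when the margins are known to be normal.

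Let $\lambda_e^-$ and $\lambda_e^+$ be the extreme eigenvalues of the submatrix of $R$ indexed by $\{a,b\}\cup v$. For an edge at level $j<n$, define
$$\varepsilon_e=\frac{(\lambda_e^+)^2}{\lambda_e^-}\,\frac{n\,t^3}{(n-j)^{3/2}} .$$

**Theorem 2.** *There are absolute constants $c_1,C_1>0$ such that, with probability at least $1-C_1/n$, the following holds simultaneously for all edges with $\varepsilon_e\le c_1$. The standardised SSP estimate $\hat\rho_e$ exists, and*
$$\sqrt{n-j}\,|\hat\rho_e-\tilde\rho_e|\le C_1\varepsilon_e .$$
*Along any sequence of edges with $\varepsilon_e\to0$ and $|\rho_e|$ bounded away from one,*
$$\sqrt{n-j}\;\frac{\hat\rho_e-\rho_e}{1-\rho_e^2}\xrightarrow{d}\mathcal N(0,1).\tag{5}$$

The proof is in Appendix A.3. If the spectrum of $R$ stays in a compact subset of $(0,\infty)$ and $d$ grows polynomially, the theorem covers all levels $j\le n-n^{2/3}\log^3n$. This is nearly the whole possible range, since the score vectors of an edge are linearly dependent once $j\ge n-1$. No sparsity or decay of dependence is assumed.

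### 3.3. A limit on the number of levels

For a bivariate copula $\mathsf C$ with positive density, define
$$\kappa=\inf_{0<u<1}\;\sup_{0<w<1}\frac{|\mathsf C(u,w)-uw|}{u(1-u)} .$$

**Theorem 3.** *Consider a C-vine on $j+1$ variables in which all edges below level $j$ carry $\mathsf C$, with the root as second argument. For any two choices of the top copula, the laws of the matrix of ranks are within total variation distance*
$$3n^2(1-\kappa^2)^{(j-1)/4}.$$
*Hence, if $\kappa>0$ and $j\ge1+12\log n/|\log(1-\kappa^2)|$, no rank-based estimator of the top parameter is consistent at two distinct values.*

*Proof.* Let $h(u|w)=\partial\mathsf C(u,w)/\partial w$. As functions of $w$, both $h/u$ and $(1-h)/(1-u)$ are probability densities. Their distribution functions differ by $\{\mathsf C(u,w)-uw\}/\{u(1-u)\}$, so their total variation distance is at least $\kappa$. Their Hellinger affinity is therefore at most $q=(1-\kappa^2)^{1/2}$, that is,
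$$\int_0^1\sqrt{h(u|w)\{1-h(u|w)\}}\,dw\le q\sqrt{u(1-u)} .$$
We iterate this inequality, much as in the analysis of polarisation by Arıkan [2].

The root arguments $w_1,\dots,w_{j-1}$, on the uniform scale, are independent and uniform. The conditional distribution function $F$ of $U_{j+1}$ given these is the composition of the maps $h(\cdot|w_i)$. Thus $E\sqrt{F(u)\{1-F(u)\}}\le q^{j-1}/2$.

Couple the two models so that their first $j$ variables agree. The last variables are $Y=F^{-1}(\xi)$ and $Y'=F^{-1}(\xi')$, where each of $\xi,\xi'$ is uniform and independent of $F$. Comparing both with the median of $F$ gives
$$E|Y-Y'|\le2E\int_0^1\min(F,1-F)\,du\le q^{j-1}.$$

Put $r=q^{(j-1)/2}$. Two observations can be ordered differently in the two models only if their $Y$-values are within $2r$, or one of them has $|Y-Y'|>r$. This has probability at most $4r+2r$. Summing over the pairs gives the bound. Under the last assumption it is at most $3/n$, so no test separates the two models. ∎

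## 4. Examples

**Example 4.1 (standard families).** We show that Conditions 1 and 2 hold with $\pi_j\equiv1$. The exponent is $\gamma=0$ for the Frank, Clayton ($\vartheta>0$), Gumbel ($\vartheta>1$) and Student's $t$ families, and $\gamma=1/2$ for the Gaussian family. Here $\Theta$ is any compact box within the open parameter range. By symmetry, it suffices to consider $\ell$ and $H_1$.

Call a smooth function *tame* if it and all its derivatives grow at most polynomially, uniformly over compact parameter sets. Call it *regular* if it is also Lipschitz in $x$. Both classes are closed under sums and compositions. The functions
$$\varsigma(x)=\log(1+e^x),\qquad\log\varsigma(x),\qquad Q_\alpha(x)=\log\{(1+e^x)^\alpha-1\}\quad(\alpha>0)$$
are regular. Indeed, for $x\le0$ the last two equal $x$ plus a smooth function of $e^x\in[0,1]$. For $x\ge0$, use $\varsigma\ge\log2$ and $Q_\alpha=\alpha\varsigma+\log(1-e^{-\alpha\varsigma})$.

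*Frank.* The density is smooth and positive on the closed unit square. So are $h(u_1|u_2)/u_1$ and $\{1-h(u_1|u_2)\}/(1-u_1)$. Hence $\ell$ and $H_1-x_1$ have bounded derivatives of all orders.

*Clayton.* With $w=Q_\vartheta(-x_1)-\vartheta\varsigma(-x_2)$, we have $H_1=-Q_{1+1/\vartheta}(w)$ and
$$\ell=\log(1+\vartheta)-(2+1/\vartheta)\varsigma(w)+(1+\vartheta)\varsigma(-x_1)-\vartheta\varsigma(-x_2).$$
Both are regular.

*Gumbel.* Put $y_i=\varsigma(-x_i)$, $w=\vartheta\log(y_1/y_2)$ and $r=(y_1^\vartheta+y_2^\vartheta)^{1/\vartheta}$. Then
$$g=-\log h=(r-y_2)+(1-1/\vartheta)\varsigma(w).$$
Since $\log(r-y_2)=\log y_2+Q_{1/\vartheta}(w)$, both summands have regular logarithms. Hence $\log g$ is regular, as is $\log r=\log y_2+\varsigma(w)/\vartheta$. The functions $g$ and $r$ are Lipschitz with tame logarithms, so they are regular too. It follows that
$$H_1=-\log g-\log\{(e^g-1)/g\},$$
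$$\ell=y_1+y_2-r+(\vartheta-1)\log(y_1y_2)+(1-2\vartheta)\log r+\log(r+\vartheta-1)$$
are regular.

*Student's $t$.* Let the correlation $\rho$ and the degrees of freedom $\nu$ both be unknown. Let $N_\nu$ be the logit of the distribution function with density proportional to $\cosh^{-\nu}y$. For $y\ge0$, the upper tail is $e^{-\nu y}$ times a smooth positive function of $(e^{-2y},\nu)\in[0,1]\times(0,\infty)$. Thus $N_\nu$ is regular with derivative bounded below, and its inverse is regular.

With $y_i=N_\nu^{-1}(x_i)$,
$$H_1=N_{\nu+1}(\operatorname{arsinh}w),\qquad w=\frac{\sinh y_1-\rho\sinh y_2}{\sqrt{1-\rho^2}\cosh y_2}.$$
Every derivative of $w$ in $(y,\rho)$ is $O(1+|w|)$, so $\operatorname{arsinh}w$ has bounded derivatives in these variables. Hence $H_1$ is regular. Up to a smooth function of the parameters, $\ell$ is a linear combination of $\log\cosh y_1$, $\log\cosh y_2$ and $\log\cosh(\operatorname{arsinh}w)$, so it is regular.

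*Gaussian.* Let $N=\Lambda^{-1}\circ\Phi$. The ratio $m=\Phi'/\Phi$ satisfies $m'=-m(z+m)\in(-1,0)$, and $N'(z)=m(z)+m(-z)\asymp1+|z|$. Hence $N$ and $N^{-1}$ are tame and $N''$ is bounded. With $z_i=N^{-1}(x_i)=O\{(1+|x_i|)^{1/2}\}$, the function $\ell$ is quadratic in $z$, and $H_1=N\{(z_1-\rho z_2)/\sqrt{1-\rho^2}\}$. Both are tame, and
$$|H|+|\partial_\rho H|\le C(1+|x|),\qquad|\partial_xH|+|\partial_\rho\partial_xH|\le C(1+|x|)^{1/2}.\tag{6}$$

Finally, consider identifiability and nonsingularity. Kendall's tau equals $\vartheta/(\vartheta+2)$, $1-1/\vartheta$ and $(2/\pi)\arcsin\rho$ for the Clayton, Gumbel and elliptical families. For Frank's family, $c(0,0)=\vartheta/(1-e^{-\vartheta})$. All these have positive derivatives. For Student's $t$, $\partial_\nu\log c(\frac12,\frac12)$ is half a second difference of the digamma function, which is negative. In each case the parameter is therefore identified, and no nonzero linear combination of the scores vanishes identically.

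**Example 4.2 (decaying dependence).** Use any of the five families at a fixed number of initial levels. Above these, use Gaussian or Frank copulae with $|\theta_e|\le Cj^{-1-\epsilon}$ at level $j$, for some $\epsilon>0$. This extends the design of the precipitation model in [12].

For these two families, $H-x$ and $\ell$ vanish at $\vartheta=0$. The mean value theorem, (6) and the Frank bounds give Condition 2 with $\pi_j=j^{-1-\epsilon}$ and $\gamma=1/2$. Corollary 1(c) then applies on every regular vine.

**Example 4.3 (persistent dependence).** We have $\kappa>0$ for the Clayton and Gumbel copulae, for Frank's with $\vartheta\ne0$, and for the elliptical ones with $\rho\ne0$.

Indeed, $h(u|\cdot)$ is nonconstant for every $u$, which handles compact ranges of $u$ by continuity. As $u\to0$ or $u\to1$, consider the law of the second variable given that the first is below or above $u$, respectively. It has a nonuniform limit. The limit has density $c(0,\cdot)$ or $c(1,\cdot)$ for Frank's copula and for the upper end of Clayton's. In the other cases it is concentrated on $\{0,1\}$.

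For the Student's $t$, Clayton, Gumbel and Frank families, Corollary 1(a) and Theorem 3 therefore match in order. Normality holds on every vine up to a small multiple of $\log n$ levels. At a large multiple of $\log n$, consistent estimation from ranks can be impossible.

**Example 4.4 (variance inflation).** Let $R_{ab}=r^{|a-b|}$ with $|r|<1$ fixed, and take any regular vine with $d\le n$. If $j/n\to y<1$, then (5) gives
$$\sqrt n\,\frac{\hat\rho_e-\rho_e}{1-\rho_e^2}\xrightarrow{d}\mathcal N\Big(0,\frac1{1-y}\Big).$$
The fixed-dimensional variance formula is thus correct exactly when $y=0$.

## 5. Concluding remarks

The normal limit of the SSP estimator persists in dimensions far above the sample size. The number of levels it covers is of order $\log n$ under persistent dependence, almost $\sqrt n$ under summable dependence, and almost $n$ for well-conditioned Gaussian copulae.

Our hypotheses do not formally contain those of [12] or [10]. We exclude shared parameters, which the former allows, and misspecified or non-simplified models, which the latter allows. Our approximation concerns rectangles, whereas [10] treats general projections of fixed dimension.

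Theorem 2 is proved only for the standardised scores (2). For vines that mix Gaussian and other copulae without decay, Corollary 1(b) falls short of $\log n$ levels by a factor $\log\log(nd)$. We do not know whether the exponent $1/2$ in Corollary 1(c), or the margin $n^{2/3}$ in Section 3.2, is optimal.

## Appendix

An event is *likely* if its complement has probability at most $C(nd)^{-10}$. Each proof intersects at most $C(nd)^5$ likely events.

In A.1 and A.2, $C$ denotes constants that depend on the same quantities as $C_0$ but not on $C_0$ itself. The letter $A$ denotes quantities of the form $C(\Gamma t)^C$. We choose $C_0$ last, so each expression $AL/\sqrt n$ that occurs may be assumed as small as needed.

With $\alpha_j=\pi_jt^\gamma$, monotonicity and Bernoulli's inequality give
$$j\pi_j\le\sum_i\pi_i\le\Gamma,\qquad\prod_j(1+r\alpha_j)\le\Gamma^r\quad(r\ge1).\tag{7}$$

Let $S=\max_\nu|X_\nu|$ and $\mathcal B=\{S\le200t\}$. Since $P(S>r)\le2d^2e^{-r}$, it is likely that all observations lie in $\mathcal B$.

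Call a variable $\xi$ *light* if $\|\xi\|_q\le Cq^C$ for all $q\ge1$. Polynomially bounded functions of $X_e$ are light, as are products and conditional expectations of light variables. Apply the Marcinkiewicz–Zygmund and Markov inequalities with $q$ a large multiple of $t$. For a light variable, this shows that it is likely that
$$\max_k|\xi_k|\le Ct^C,\qquad|(P_n-E)\xi|\le Ct^C/\sqrt n,\qquad\|\xi\|_n\le C.\tag{8}$$

### A.1. Auxiliary results

**Lemma 1.** *Let $e$ have level $j$, let $i\in\{1,2\}$, and put $m_{e,i}=E(\partial_{x_i}s_e\mid X_{\nu_i})$.*

*(i) $E(s_e\mid X_{\nu_i})=0$ and $E\partial_\vartheta s_e=-I_e$.*

*(ii) Both $m_{e,i}$ and $E(\partial_\vartheta H_{e,i}\mid X_{\nu_i})$ equal $\pi_j$ times a light variable.*

*(iii) If $w\in\mathbb R^n$ is a function of the sample columns of the variables in $\nu_i$, it is likely that*
$$|P_n\{w(\partial_{x_i}s_e-m_{e,i})\}|\le Ct^C\|w\|_n/\sqrt n .$$

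*Proof.* Take $i=1$ and drop the subscript $e$.

(i) The first two $\vartheta$-derivatives of $c$ are $c$ times polynomially bounded functions, and the margins are logistic for every $\vartheta$. These derivatives are therefore continuous in $L^1$. We may thus differentiate under the integral in $E_\vartheta\chi(X_{\nu_1})$, which is constant in $\vartheta$ for bounded $\chi$. Differentiating once, and twice for $\chi=1$, gives the claims.

(ii) Integrating $\int sc\,du_2=0$ against the derivative of a compactly supported test function of $x_1$ gives $m_1=-E(s\,\partial_{x_1}\ell\mid X_{\nu_1})$. Condition 2 gives the first claim.

Next, $h=\Lambda(H_1)$ satisfies $\int h\,du_2=u_1$, so $\int h(1-h)\partial_\vartheta H_1\,du_2=0$. Moreover,
$$c\,du_2=(1+\partial_{x_1}G_1)\,d\mu,\qquad d\mu=\frac{h(1-h)}{u_1(1-u_1)}\,du_2 .$$
Hence
$$E(\partial_\vartheta H_1\mid X_{\nu_1}=x_1)=\int\partial_\vartheta H_1\,\partial_{x_1}G_1\,d\mu .$$
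The measure $\mu$ has mass at most one, by Jensen's inequality, and density at most $e^{|x_1|}$. Splitting at $|x_2|=2|x_1|$ bounds the integral by $C\pi_j(1+|x_1|)^C$.

(iii) Given these columns, the variables $\xi_k=(\partial_{x_1}s-m_1)_k$ are independent and centred, by (1). Normalise so that $\sum w_k^2=1$. The conditional Marcinkiewicz–Zygmund inequality yields
$$\Big\|\sum_kw_k\xi_k\Big\|_q\le C\sqrt q\,\big\|\max_k|\xi_k|\big\|_q\le Cq^Cn^{1/q}.$$
Take $q=10t$ and apply Markov's inequality. ∎

Write $\Delta_\nu=\hat X_\nu-X_\nu$, a vector indexed by the observations.

**Lemma 2.** *The variable $T_a[g](U_a)$ is centred, and*
$$|T_a[g](U_a)|\le(2+|X_a|)\|g\|_\infty,\qquad\|T_a[g](U_a)\|_2\le C\|g\|_4.\tag{9}$$
*For any fixed $g$ with $|g|\le1$, it is likely that*
$$\max_k|\Delta_{a,k}|\le Ct,\qquad\|\Delta_a\|_n\le\frac{Ct^C}{\sqrt n},\qquad|P_n(g\Delta_a)-P_nT_a[g]|\le\frac{Ct^C}n .$$

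*Proof.* Direct integration gives $\int\omega\,du'=0$, $\int|\omega|\,du'=2$ and
$$\int|\omega|\,du=-\log\{u'(1-u')\},\qquad\|\omega(\cdot,u')\|_{4/3}\le C\{u'(1-u')\}^{-1/4}.$$
Fubini's theorem and Hölder's inequality give the first assertions.

The standardisation (2) changes each $\hat X_{a,k}$ by $O(t^2/n)$, so we may ignore it. Put $w_k=U_{ak}(1-U_{ak})$ and $\tau=C't/n$, with $C'$ a large constant. By Bernstein's inequality, it is likely that
$$|\hat U_{ak}-U_{ak}|\le C\big(\sqrt{tw_k/n}+t/n\big)\quad\text{for all }k,$$
$$\#\{k:w_k<\tau\}\le Ct,\qquad P_n(1\{w\ge\tau\}/w)\le Ct.$$
On $\mathcal B$ we have $|\Delta_{a,k}|\le Ct$. If $w_k\ge\tau$, then $|\hat U_{ak}-U_{ak}|\le w_k/2$, and Taylor's formula gives
$$\Delta_{a,k}=(\hat U_{ak}-U_{ak})/w_k+O\{t/(nw_k)\}.$$
This proves the bound on $\|\Delta_a\|_n$. It also shows that
$$P_n(g\Delta_a)=n^{-2}\sum_{k\ne l}g^*(U_{\cdot k},U_{\cdot l})+O(t^2/n),$$
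where $g^*(u,u')=g(u)1\{u_a(1-u_a)\ge\tau\}\omega(u_a,u'_a)$.

Let $g_1(u')=Eg^*(U,u')$. The kernel $g_2=g^*-g_1$ is completely degenerate. We use the inequality of Giné *et al.* [11], with decoupling [8], in the following weak form. For $r\ge1$, with probability at least $1-Ce^{-r}$,
$$\Big|\sum_{k\ne l}g_2(U_{\cdot k},U_{\cdot l})\Big|\le Cr^2\big(n\|g_2\|_2+\sqrt n\,\sigma+\|g_2\|_\infty\big),$$
where $\sigma^2$ bounds the second moment of $g_2$ given either argument. Here $\|g_2\|_2^2\le Ct$, while $\sigma^2$ and $\|g_2\|_\infty$ are at most $C/\tau\le Cn$. It is therefore likely that $g_2$ contributes $O(t^C/n)$.

Finally, $|g_1-T_a[g]|\le\int_{u(1-u)<\tau}|\omega(u,U_a)|\,du$. This variable has mean at most $C\tau$ and is at most $Ct$ on $\mathcal B$. By Bernstein's inequality, its sample mean is likely to be $O(t^2/n)$. ∎

**Lemma 3.** *For each edge,*
$$\sum_a\sup_{\mathcal B}|\partial_a\psi_e|\le A,\qquad\sum_f\sup_{\mathcal B}|\partial_f\psi_e|\le AL.\tag{10}$$
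*If $\Xi=(1+S)^C\max_\nu\big(1+\sum_a|\partial_aX_\nu|+\sum_f|\partial_fX_\nu|\big)$, then*
$$\|\Xi\,1_{\mathcal B^c}\|_4\le C(nd)^{-20}.\tag{11}$$
*Moreover, $|J^{-1}w|_\infty\le A|w|_\infty$ for all $w$.*

*Proof.* On $\{S\le r\}$, with $r\ge t$, the suprema of the absolute entries in a row of $\partial_xH_e$ sum to at most $1+C\pi_jr^\gamma\le1+C(r/t)\alpha_j$. Also $|\partial_\vartheta H_e|\le Cr^K$. The chain rule and (7) give
$$\sum_a\sup_{S\le r}|\partial_aX_\nu|\le\Gamma^{Cr/t},\qquad\sum_f\sup_{S\le r}|\partial_fX_\nu|\le CLr^K\Gamma^{Cr/t}.$$
Taking $r=200t$ proves (10). Since $\log\Gamma\le t/(2C_0)$, we have $\Xi\le CLe^{S/8}$ outside $\mathcal B$. The tail bound for $S$ now gives (11).

The matrix $J$ is block triangular with diagonal blocks $I_e$, so it is invertible. Suppose that $Jz=w$ with $|w|_\infty\le1$. Put $Y_\nu=\sum_f\partial_fX_\nu\,z_f$, and let $y_j$ be the maximum of $\|Y_\nu\|_2$ at depth $j$. By (1), an edge at level $j$ satisfies
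$$I_ez_e=w_e+\sum_{i=1}^2E(m_{e,i}Y_{\nu_i}).$$
Lemma 1(ii) gives $|z_e|\le C+C\pi_jy_{j-1}$. Insert this in the chain rule, using (11) outside $\mathcal B$, to obtain
$$y_j\le(1+C\alpha_j)y_{j-1}+C(1+|z|_\infty/n),\qquad y_0=0.$$
Thus $y_j\le Aj(1+|z|_\infty/n)$. By (7), $|z|_\infty\le A(1+|z|_\infty/n)$. The claim follows since $A/n\le1/2$. ∎

### A.2. Proof of Theorem 1

Write $z_e=\hat\theta_e-\theta_e$, and let $\eta_j$ be the maximum of $|z_e|$ at level $j$. Let $\delta_j$ and $M_j$ be the maxima of $\|\Delta_\nu\|_n$ and $\max_k|\Delta_{\nu,k}|$ at depth $j$. Note that $\Delta_\nu$ depends only on the sample columns of the variables in $\nu$. We work on the intersection of the likely events used below.

*Step 1: near orthogonality.* An argument $(a|v)$ of depth $j$ ends a chain $\nu^0=(a|\varnothing),\nu^1,\dots,\nu^j$. Here $\nu^{i-1}$ and $\nu^i$ are the input and output, for variable $a$, of an edge $e_i$ at level $i$. Let $q_i$ be the corresponding row of $\partial_\vartheta H_{e_i}$.

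By (1), the variables $q_i-E(q_i\mid X_{\nu^{i-1}})$ are martingale differences as the conditioning variables are revealed in turn. They are therefore uncorrelated. By (8), their sample Gram matrix has bounded diagonal blocks and off-diagonal entries $O(t^C/\sqrt n)$. Since $Lt^C\le\sqrt n$, its operator norm is bounded. Lemma 1(ii) then gives, simultaneously for all vectors $y_i$,
$$\Big\|\sum_{i\le j}q_iy_i\Big\|_n\le C\Big(\sum_{i\le j}|y_i|^2\Big)^{1/2}+C\sum_{i\le j}\pi_i|y_i|.\tag{12}$$

*Step 2: rates.* For an edge at level $i$, any $x$ with $|x|_\infty\le200t$ and any $y$,
$$|G_e(y)-G_e(x)|\le C\alpha_i|y-x|.\tag{13}$$
This follows from the derivative bound when $|y|_\infty\le400t$, and from the linear growth bound otherwise. Along a chain, taking the relevant component of $G$ and $H$,
$$\Delta_{\nu^i}=\Delta_{\nu^{i-1}}+\{G_{e_i}(\hat X_{e_i})-G_{e_i}(X_{e_i})\}+\{H_{e_i}(\hat X_{e_i};\hat\theta_{e_i})-H_{e_i}(\hat X_{e_i};\theta_{e_i})\}.\tag{14}$$

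Set $M=(Ct+1)\prod_i(1+C\alpha_i)$, with constants supplied by Lemma 2 and (13). Let $B\le A$ bound all the derivatives in Condition 1 for $|x|_\infty\le200t+M$. We prove by induction that
$$\eta_j\le A_2/\sqrt n,\qquad M_j\le M,\qquad\delta_j\le A_1\sqrt{(j+1)/n},\tag{15}$$
with $A_1,A_2$ specified below. Lemma 2 covers depth zero. Assume (15) below level $j$, and let $e$ have level $j$.

Apply (8) on a grid in $\Theta$ of mesh $1/n$, enlarging the constants to allow for the size of the grid. For $r=0,1,2$, this gives
$$\sup_\vartheta|P_n\partial_\vartheta^r\ell_e(\hat X_e;\vartheta)-E\partial_\vartheta^r\ell_e(X_e;\vartheta)|\le Ct^C/\sqrt n+CB\delta_{j-1},$$
which is as small as we wish. By compactness and identifiability, the population maximum is well separated, uniformly over $\Theta_0$. Hence $\hat\theta_e$ lies in a fixed small ball around $\theta_e$ inside $\Theta$, on which the sample criterion is uniformly strongly concave. It solves the score equation, and $|z_e|\le C|P_ns_e(\hat X_e;\theta_e)|$.

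Expand the last expression in $\Delta$ and apply Lemma 1, with $w=\Delta_{\nu_i}$. This gives
$$\eta_j\le C\pi_j\delta_{j-1}+\frac{Ct^C(1+\delta_{j-1})}{\sqrt n}+CB\delta_{j-1}^2\le C\pi_j\delta_{j-1}+\frac{Ct^C}{\sqrt n}.\tag{16}$$
The last constants do not depend on $A_1$ or $A_2$, because $BA_1^2L/\sqrt n\le1$. By (7), the first bound in (15) holds with $A_2=C\Gamma A_1+Ct^C$.

Next, (13) and (14) give $M_i\le(1+C\alpha_i)M_{i-1}+CB\eta_i$ for $i\le j$. Since $CBLA_2/\sqrt n\le1$, we obtain $M_j\le M$.

The last brace in (14) equals $q_iz_{e_i}+O\{B\eta_i(|\hat X_{e_i}-X_{e_i}|+\eta_i)\}$. Summing along the chain and using (12),
$$\delta_j\le\delta_0+C\sum_{i\le j}(\alpha_i\delta_{i-1}+\pi_i\eta_i)+C\Big(\sum_{i\le j}\eta_i^2\Big)^{1/2}+CB\sum_{i\le j}\eta_i(\delta_{i-1}+\eta_i).$$
The last term is at most $\sqrt{j/n}$, since $BA_2(A_1+A_2)L/\sqrt n$ is small. Inserting (16) in the other terms gives
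$$\delta_j\le C\Gamma t^C\sqrt{(j+1)/n}+C\sum_{i\le j}\alpha_i\delta_{i-1}.$$
The same inequality holds at lower levels, and its constants do not involve $A_1$ or $A_2$. The discrete Gronwall inequality completes the induction, with $A_1=C\Gamma t^C\prod_i(1+C\alpha_i)$.

*Step 3: linearisation.* Define
$$\Delta_\nu^\circ=\sum_a\partial_aX_\nu\,\Delta_a+\sum_f\partial_fX_\nu\,z_f,\qquad R_\nu=\Delta_\nu-\Delta_\nu^\circ .$$
These vectors also depend only on the columns of $\nu$. The $\Delta^\circ$ obey the linearised form of (14). Hence $\|\Delta_\nu^\circ\|_n$ and $\|R_\nu\|_n$ are at most $AL/\sqrt n$.

Let $r_j$ be the maximum of $P_n|R_\nu|$ at depth $j$, so that $r_0=0$. Taylor's formula and the bound on $\partial_x^2G_e$ give
$$r_j\le(1+C\alpha_j)r_{j-1}+A(\pi_j\delta_{j-1}^2+\eta_j\delta_{j-1}+\eta_j^2).$$
By (7) and (15), $r_j\le Aj^{3/2}/n$. For an edge at level $j$, Lemma 1 and (8) now yield
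$$|P_n(R_{\nu_i}\partial_{x_i}s_e)|\le Ct^C\big(\pi_jr_{j-1}+\|R_{\nu_i}\|_n/\sqrt n\big)\le AL/n.$$

Expand the score equation. The second-order terms are at most $A(\delta_{j-1}^2+\eta_j^2)\le AL/n$, and we have just seen that $\Delta$ may be replaced by $\Delta^\circ$ in the first-order terms. Therefore
$$0=P_n\psi_e+\sum_aP_n(\partial_a\psi_e\,\Delta_a)+\sum_f(P_n\partial_f\psi_e)z_f+O(AL/n).$$

Put $W_e^\circ=\sum_aT_a[1_{\mathcal B}\partial_a\psi_e](U_a)$. By Lemma 2 and (10), the first sum is $P_nW_e^\circ+O(A/n)$. By (9) and (11), $\|W_e-W_e^\circ\|_2\le C(nd)^{-19}$, so Chebyshev's inequality lets us replace $W_e^\circ$ by $W_e$.

Hoeffding's inequality, (10) and (11) give $\sum_f|P_n\partial_f\psi_e+J_{ef}|\le AL/\sqrt n$. Together with (15), this shows that
$$|Jz-P_n(\psi+W)|_\infty\le AL/n.$$
Lemma 3 completes the proof of (3).

*Step 4: normal approximation.* For $e=(a,b|v)$, we have $I_e\varphi_e=s_e+W_e-\sum_{f\ne e}J_{ef}\varphi_f$. Apart from $s_e$, the right side is a sum of functions of $(U_a,U_v)$ and functions of $(U_b,U_v)$. These are orthogonal to $s_e$, by (1) and Lemma 1(i). Thus $E\varphi_es_e^T$ is the identity, and $V_{ee}\succeq I_e^{-1}$. In particular, all coordinate variances are bounded below.

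Let $\varphi^\circ$ be the centred version of $J^{-1}(\psi+W^\circ)1_{\mathcal B}$. By (9)–(11), its coordinates are bounded by $A$ and differ from those of $\varphi$ by at most $(nd)^{-17}$ in $L^2$. Hence it is likely that $\sqrt nP_n\varphi$ and $\sqrt nP_n\varphi^\circ$ differ by at most $1/n$ in each coordinate. The same holds for a Gaussian pair with the covariance of $(\varphi,\varphi^\circ)$.

We use two results stated by Chernozhukov *et al.* [6, Proposition 2.1 and Lemma A.1]. Consider independent, identically distributed, centred vectors in $\mathbb R^p$, with coordinates bounded by $A$ and variances bounded below. First, the error of the normal approximation over rectangles is at most $C\{A^6\log^7(pn)/n\}^{1/6}$. Second, moving all faces of a rectangle by $\epsilon$ changes its Gaussian probability by at most $C\epsilon\sqrt{\log(pn)}$. Since $p\le Cd^2$, these facts and (3) prove (4). ∎

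### A.3. Proof of Theorem 2

Constants are now absolute. Fix $e=(a,b|v)$ with $\varepsilon_e\le c_1$, and write $m=n-j$ and $\lambda_\pm=\lambda_e^\pm$. For small $c_1$, the number $m$ exceeds any required multiple of $t$, $\sqrt{nt}$ and $\sqrt{t/\lambda_-}$.

Let $Z_l\in\mathbb R^n$ be the latent sample of variable $l$, and let $\hat Z_l$ be its vector of standardised normal scores. Let $\Pi$ be the projection orthogonal to $\mathbf 1$, and put $D_l=\hat Z_l-\Pi Z_l$. The index $l$ ranges over $\{a,b\}\cup v$.

*Step 1: one column.* The coordinates of $D_l$ are exchangeable and sum to zero, so $ED_l=0$. Further, $|D_l|\le|\hat Z_l-Z_l|$. The latter is the distance from $Z_l$ to the set of permutations of the score vector, and is thus a 1-Lipschitz function of $Z_l$.

The logit of the $k$th uniform order statistic is the difference of the logarithms of gamma variables with shapes $k$ and $n+1-k$. Its mean squared distance from $\Lambda^{-1}\{k/(n+1)\}$ is therefore at most $C/k+C/(n+1-k)$. Since $\Phi^{-1}\circ\Lambda$ is Lipschitz, this and (2) give $E|\hat Z_l-Z_l|^2\le C\log n$. By Gaussian concentration,
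$$E\exp(2\zeta^2|D_l|^2)\le2\quad\text{for }\zeta=1/(C\sqrt t),\tag{17}$$
and it is likely that $|D_l|\le C\sqrt t$.

*Step 2: sums of columns.* For fixed coefficients $\beta$, we claim that it is likely that
$$\Big|\sum_l\beta_lD_l\Big|\le C\lambda_+t^{3/2}|\beta|.\tag{18}$$

Take $|\beta|=1$ and call the sum $Y$. By (17), the function $\Psi(x)=E\exp(2\zeta|x^TD_l|)$ has mean at most $4$ under the standard Gaussian measure on $\mathbb R^n$. Thus $\mathcal G=\{\Psi\le40\}$ has Gaussian measure at least $0.9$. For $x\in\mathcal G$, since $ED_l=0$,
$$E\exp(\zeta\beta_lx^TD_l)\le1+40\beta_l^2 .$$

Chen *et al.* [5, Theorem 1] prove the following. If jointly Gaussian vectors $Z_l$, each standard normal, have joint covariance at most $\lambda_+$ times the identity, then $E\prod f_l(Z_l)\le\prod\{Ef_l(Z_l)^{\lambda_+}\}^{1/\lambda_+}$ for nonnegative $f_l$. Consequently, $E\exp(\zeta x^TY/\lambda_+)\le e^{40}$ for $x\in\mathcal G$.

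Whenever $|y|\ge r$, the set $\{x\in\mathcal G:x^Ty\ge r\}$ has Gaussian measure at least $1-\Phi(1)-0.1>0.05$. Integrating over $\mathcal G$ gives $P(|Y|\ge r)\le C\exp(-\zeta r/\lambda_+)$, which proves (18).

*Step 3: linear independence.* We adapt the counting argument of Odlyzko [15]. Fix $l$ and condition on the other $j$ latent columns. A vector in the span of their score vectors is determined by its entries in some set $I$ of $j$ rows.

Conditionally, $Z_l$ is $\mathcal N(\mu,\tau^2I_n)$ with $\tau^2\ge\lambda_-$, and it is likely that $|\mu|_\infty\le C\sqrt t$. Divide this range into intervals of length $\tau$. Among the $m$ rows outside $I$, we then find at least $m/4$ disjoint pairs whose means differ by at most $\tau$.

Condition further on the unordered values in each pair and on all remaining entries of $Z_l$. This fixes the ranks in $I$. Hence at most one ordering of the pairs puts $\hat Z_l$ in the span. The most probable ordering follows the means in every pair. Averaging, the probability that $\hat Z_l$ lies in the span is at most $\Phi(1/\sqrt2)^{m/4}$. It is therefore likely that the $j+1$ score vectors are linearly independent.

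*Step 4: identifying the estimator.* Suppose that two inputs $x,y$, on the normal scale, satisfy $P_nx^2=P_ny^2=1$ and $P_nxy=r\in(-1,1)$. The derivative of their mean Gaussian copula log-likelihood is
$$\frac{(1+\rho^2)(r-\rho)}{(1-\rho^2)^2}.$$
The maximiser is $r$. The output $(x-ry)/\sqrt{1-r^2}$ is the least squares residual, again with unit mean square. By induction, $\hat\rho_e$ is the sample partial correlation of the score vectors.

Write the standardised population residual of $Z_a$ on $Z_v$ as $g_a=\sum_{l\in v\cup a}\beta_lZ_l$. Then $\beta_a>0$ and $|\beta|^2\le1/\lambda_-$. Put $Y_a=\sum\beta_lD_l$, and define $g_b$ and $Y_b$ similarly. The rows of $(g_a,g_b)$ are independent standard normal pairs with correlation $\rho_e$, and are independent of $Z_v$.

Let $P_1$ and $P_0$ be the projections orthogonal to $(\mathbf 1,\hat Z_v)$ and $(\mathbf 1,Z_v)$. Both have rank $m$ and depend only on $Z_v$. Then $\hat\rho_e$ is the cosine of the angle between $P_1(g_a+Y_a)$ and $P_1(g_b+Y_b)$, while $\tilde\rho_e$ is that between $P_0g_a$ and $P_0g_b$.

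*Step 5: comparing the angles.* The least singular value of an $N\times k$ standard Gaussian matrix is at least $\sqrt N-\sqrt k-r$, except with probability $e^{-r^2/2}$ [7]. It is thus likely that the least singular value of $\Pi Z_v$ is at least $\sqrt{\lambda_-}\,m/(4\sqrt n)$. Since $P_1\Pi Z_v=-P_1D_v$ and $\|D_v\|_F\le C\sqrt{nt}$,
$$F:=\|P_1-P_0\|_F=\sqrt2\,\|P_1(\Pi-P_0)\|_F\le\frac{C\sqrt t\,n}{\sqrt{\lambda_-}\,m}.$$
If $v$ is empty, then $F=0$.

Let $g,g'\in\{g_a,g_b\}$ and $Y_a'=Y_a-\beta_aD_a$, which depends only on $Z_v$. Condition on $Z_v$ and use the Gaussian tail bounds for linear and quadratic forms, noting that $\operatorname{tr}(P_1-P_0)=0$. It is likely that $m/2\le|P_0g|^2\le2m$ and
$$|g^T(P_1-P_0)g'|\le CtF,\qquad|(P_1-P_0)g|\le C\sqrt t\,F,\qquad|g^TP_1Y_a'|\le C\sqrt t\,|Y_a'|.$$
Combining these with Step 1 and (18), each of
$$g^T(P_1-P_0)g',\qquad g^TP_1Y_a',\qquad\beta_ag^T(P_1-P_0)D_a,\qquad|Y_a|^2$$
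is $O(\sqrt m\,\varepsilon_e)$.

It remains to treat $\beta_ag^TP_0D_a$. Decompose $D_a=\xi_a\Pi Z_a+D_a^\perp$, with $D_a^\perp$ orthogonal to $\mathbf 1$ and $Z_a$. It is likely that $|\xi_a|\le C\sqrt{t/n}$. Given $Z_a$, the law of $P_0g$ is invariant under the orthogonal maps that fix $\mathbf 1$ and $Z_a$. By concentration on the sphere, it is likely that
$$|g^TP_0D_a^\perp|\le C\sqrt{t/n}\,|P_0g|\,|D_a|\le Ct.$$
Since $\beta_aP_0\Pi Z_a=P_0g_a$, we obtain
$$\beta_ag^TP_0D_a=\xi_a\,g^TP_0g_a+O(\sqrt m\,\varepsilon_e).$$

The same bounds hold for $b$. Collecting terms, and using $m|\xi_x\xi_y|\le Ct$, we find for $x,y\in\{a,b\}$ that
$$(g_x+Y_x)^TP_1(g_y+Y_y)=(1+\xi_x)(1+\xi_y)\,g_x^TP_0g_y+O(\sqrt m\,\varepsilon_e).$$
The factors $1+\xi_x$ cancel in the cosine, and the diagonal terms are of order $m$. Hence $|\hat\rho_e-\tilde\rho_e|\le C\varepsilon_e/\sqrt m$. A union bound over the edges proves the first assertion.

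Finally, given $Z_v$, the statistic $\tilde\rho_e$ is the uncentred correlation of $m$ independent normal pairs with correlation $\rho_e$, as observed by Fisher [9]. The central limit theorem and the delta method give (5). ∎
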